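# A short proof of the risk bound for shape preserving wavelet estimators with dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cosma, Scaillet and von Sachs bounded the $L_p(\mathscr L_q)$ risk, $p\ge 1$, $0<q\le 2$, of a shape preserving wavelet estimator of a function which is a density in one argument and a distribution function in the other. We give a short, self-contained proof of their theorem. The bias takes one application of Minkowski's inequality, and the variance one interpolation between two covariance bounds. As in the original argument, the dual scaling function is bounded and the data are stationary and strongly mixing at a polynomial rate, with a bound on their joint laws that is uniform in the lag. The marginal density lies in $L_{p/2}$ and satisfies a tail condition if $p<2$. The constants are explicit, and the original $L_{p/r}$ assumption is not needed.

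*Keywords:* Shape preserving wavelet estimation, time series, strong mixing, modulus of smoothness.

*AMS classification:* 62G05, 62G07, 42C40.

## 1 Introduction

An estimate of a probability density function (pdf) should be non-negative, and an estimate of a cumulative distribution function (cdf) should be monotone. Dechevsky and Penev (1997, 1998) obtained wavelet estimators with these properties by giving up orthogonality, and studied them for univariate i.i.d. data. Motivated by conditional quantiles, Cosma, Scaillet and von Sachs (2005), hereafter CSvS, extended the construction to time series and to functions which are a pdf in $x$ and a cdf in $y$. Their main result, Theorem 1, bounds the risk by moduli of smoothness plus a stochastic term whose leading constant is unaffected by the dependence.

Their proof, the only one we know of, runs through 39 numbered displays. For the bias it uses bivariate Steklov means and a second order Taylor expansion. For the variance it expands the covariances of all pairs of empirical coefficients, splits the lags into two ranges, and applies Davydov's inequality. Our argument has three steps.

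- We sum over the translates before estimating anything. The estimator becomes an average of non-negative bounded variables, each vanishing unless $X_t$ is close to $x$. The cdf direction contributes only a factor between 0 and 1.
- The mean of these variables is a local average of the target. This bounds the bias by first order moduli alone.
- We bound each serial covariance by a fixed power, greater than one, of the probability that $X_t$ is close to $x$, times a summable sequence. Dependence then multiplies the variance bound by $1+o(1)$, uniformly in $(x,y)$, so it needs no tail estimate of its own.

The tools are classical. Writing a linear wavelet estimator with a kernel, and treating its bias by Minkowski's inequality, is standard; see Kerkyacharian and Picard (1992) and Härdle et al. (1998). That serial covariances are negligible in density estimation under mixing is known from Robinson (1983), Bosq (1998) and, for wavelets, Masry (1994). Of our two covariance bounds, the first appears in CSvS and the second is the inequality of Ibragimov (1962), proved through Hoeffding's identity as in Rio (2000). Taking a weighted geometric mean of two such bounds is also a known device. The closest use we know is Lemma 1 of Bertin and Klutchnikoff (2016), for a locally bounded density and exponential-type decay of dependence. Tail conditions like the one needed for $p<2$ are familiar from the $L_1$ theory of Devroye and Györfi (1985). Our contribution is to combine these tools, keeping the local probability as a factor throughout, so that they give the theorem of CSvS directly.

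Section 2 puts the estimator in kernel form. Section 3 states the results and compares them with the original statement, and Section 4 concludes. The whole proof is in Appendix A. Appendix B concerns only the role of the hypotheses. Numbers quoted from CSvS refer to the 2005 discussion paper, which we have not collated with the 2007 journal version.

## 2 Preliminaries on shape preserving wavelets

Let the primal and dual scaling functions $\varphi,\tilde\varphi$ be non-negative, measurable and zero outside $[-a,a)$, with

$$\sum_{k\in\mathbb Z}\varphi(x-k)\equiv1,\qquad \int\tilde\varphi=1,\qquad B:=\sup\tilde\varphi<\infty. \tag{2.1}$$

The further conditions which CSvS place on $\varphi$ serve to preserve shape, and we do not need them. Define

$$K_j(x,u)=2^j\sum_{k\in\mathbb Z}\varphi(2^jx-k)\,\tilde\varphi(2^ju-k).$$

By (2.1), $K_j(x,\cdot)$ is a convex combination of the densities $2^j\tilde\varphi(2^j\cdot-k)$. A summand vanishes unless both of its arguments lie in $[-a,a)$. Hence

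$$\int K_j(x,u)\,du=1,\qquad 0\le K_j(x,u)\le B2^j\,\mathbb I\{|u-x|\le 2^{1-j}a\}. \tag{2.2}$$

Let $\{(X_t,Y_t)\}_{t\in\mathbb Z}$ be a strictly stationary process in $\mathbb R^2$, and let $(X_0,Y_0)$ have density $g$. The target and the design density are

$$F(x,y)=\int_{-\infty}^y g(x,v)\,dv,\qquad f(x)=F(x,\infty).$$

With $\tilde\Phi(z)=\int_{-\infty}^z\tilde\varphi$, the estimator (4.6) of CSvS at levels $(j_1,j_2)$ is

$$\hat F(x,y)=\frac1T\sum_{t=1}^T\sum_{k_1,k_2}2^{j_1}\tilde\varphi(2^{j_1}X_t-k_1)\{1-\tilde\Phi(2^{j_2}Y_t-k_2)\}\,\varphi(2^{j_1}x-k_1)\varphi(2^{j_2}y-k_2).$$

Since $1-\tilde\Phi(2^jv-k)=\int_v^\infty 2^j\tilde\varphi(2^jw-k)\,dw$, summing over $k_1$ and $k_2$ gives

$$\hat F(x,y)=\frac1T\sum_{t=1}^TW_t,\qquad W_t=K_{j_1}(x,X_t)\int_{Y_t}^\infty K_{j_2}(y,w)\,dw. \tag{2.3}$$

Throughout we write

$$h=2^{1-j_1}a,\qquad \eta=2^{1-j_2}a,\qquad b=B2^{j_1},\qquad \kappa=2hb=4aB.$$

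By (2.2), the integral in (2.3) lies in $[0,1]$, so that

$$0\le W_t\le b\,\mathbb I\{|X_t-x|\le h\}. \tag{2.4}$$

## 3 Shape preserving estimation of a bivariate pdf-cdf

Let $\alpha(s)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over events $A$ determined by the process up to time $0$ and events $A'$ determined by the process from time $s$ on. We use the two assumptions of CSvS.

**Assumption 1.** There is a constant $M$ such that, for all $s\ge1$ and all bounded measurable $U$ with $\mathbb EU(X_0,Y_0)=0$,

$$\mathbb E|U(X_0,Y_0)\,U(X_s,Y_s)|\le M\,\big(\mathbb E|U(X_0,Y_0)|\big)^2.$$

**Assumption 2.** For some $r>2$, $\ \sum_{s\ge N}\alpha(s)^{1-2/r}=O(N^{-1})$.

For $1\le p\le\infty$ and $0<q\le2$, the $L_p(\mathscr L_q)$ risk, taken uniformly in $y$, is

$$R=\sup_y\Big\|\big(\mathbb E|\hat F(\cdot,y)-F(\cdot,y)|^q\big)^{1/q}\Big\|_p .$$

### 3.1 Bias of the approximation

The first order moduli of smoothness in the two directions are

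$$\omega(h)=\sup_y\sup_{|u|\le h}\|F(\cdot+u,y)-F(\cdot,y)\|_p,\qquad \tau(\eta)=\sup_{|w-y|\le\eta}\|F(\cdot,w)-F(\cdot,y)\|_p .$$

**Lemma 1.** *Let (2.1) hold and $1\le p\le\infty$. Then*

$$\sup_y\|\mathbb E\hat F(\cdot,y)-F(\cdot,y)\|_p\le\kappa\{\omega(h)+\tau(\eta)\}.$$

*If $p<\infty$ and $\omega(h_0)<\infty$ for some $h_0>0$, then $\tau(\eta)\to0$ as $\eta\to0$.*

### 3.2 Estimation from dependent data

A subscript will denote a local average: $f_h(x)=(2h)^{-1}\int_{x-h}^{x+h}f$, and likewise for other functions. Put $\mu(h)=\sup_xP(|X_0-x|\le h)$. Since the cdf of $X_0$ is uniformly continuous, $\mu(h)\to0$ as $h\to0$.

**Lemma 2.** *Let (2.1) and Assumptions 1 and 2 hold. Put $\gamma=(r-1)/(2r)$. Then $D=2(4M)^{1-\gamma}\sum_{s\ge1}\alpha(s)^\gamma$ is finite, and for all $x,y,T,j_1,j_2$,*

$$\operatorname{Var}\hat F(x,y)\le\kappa B\,\frac{2^{j_1}}T\,\big\{1+D\mu(h)^{1/r}\big\}\,f_h(x).$$

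The term $D\mu(h)^{1/r}$ accounts for all the serial covariances. It remains to integrate $f_h$. For $p<2$ this calls for the tail condition

$$f_\delta\in L_{p/2}\quad\text{for some }\delta>0. \tag{3.1}$$

**Lemma 3.** *Let $1\le p\le\infty$ and $f\in L_{p/2}$, and assume (3.1) if $p<2$. Then $\limsup_{h\to0}\|f_h\|_{p/2}\le\|f\|_{p/2}$.*

The three lemmas give the main result.

**Theorem 1.** *Let (2.1) and Assumptions 1 and 2 hold. Let $1\le p\le\infty$, $0<q\le2$ and $\rho=\min\{2,p\}$. Assume $f\in L_{p/2}$, and (3.1) if $p<2$. If $j_1\to\infty$ as $T\to\infty$, then*

$$R^\rho\le c_1\,\omega(h)^\rho+\Big(\frac{2^{j_1}}T\Big)^{\rho/2}\{C_1+o(1)\}+c_1\,\tau(\eta)^\rho, \tag{3.2}$$

*where $c_1=3^{\rho-1}\kappa^\rho$ and $C_1=3^{\rho-1}\big(\kappa B\|f\|_{p/2}\big)^{\rho/2}$.*

*If moreover $p<\infty$ and $j_2\ge(p/2)\log_2T$, the last term of (3.2) may be replaced by $o(1)$. It is $O(T^{-\rho/2})$ if in addition $\tau(\eta)=O(\eta^{1/p})$.*

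### 3.3 Comparison with the original statement

Let $\omega^{(2)}$ be defined like $\omega$, with second differences. For $j_2\ge(p/2)\log_2T$, Theorem 1 of CSvS states that

$$R^\rho\le c_1\,\omega(h)^\rho+c_3\,\omega^{(2)}(h)^\rho+\Big(\frac{2^{j_1}}T\Big)^{\rho/2}\{C_1'+o(1)\}+O(T^{-\rho/2})+o(1), \tag{3.3}$$

where $C_1'=d_1\max\{\sup_y\|F(\cdot,y)\|_1,\ \sup_y\|F(\cdot,y)\|_{p/2}\}^{\rho/2}$.

By monotone convergence, $\sup_y\|F(\cdot,y)\|_{p/2}=\|f\|_{p/2}$, so $f\in L_{p/2}$ says exactly that $C_1'$ is finite. Our Theorem 1 therefore gives (3.3) with $c_3=0$ and $d_1=3^{\rho-1}(\kappa B)^{\rho/2}$, and without the assumption $F(\cdot,y)\in L_{p/r}$ of CSvS. For $p=\infty$ no finite $j_2$ meets their requirement, but (3.2) still holds.

**Remark 1.** We have made explicit three hypotheses on which the original proof relies: $j_1\to\infty$, a single $M$ for all lags (see their (B.36)), and a bounded $\tilde\varphi$. CSvS list only $\tilde\varphi\in L_1$, but use $\tilde\varphi\le1$ after their (B.20) and before their (B.36). Integrability alone is not enough, by Example 1 in Appendix B.

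**Remark 2.** For $1<p<2$, Lemma 3 of CSvS obtains the $o(1)$ inside the braces under the condition

$$\sup_y\sup_{0\le t\le h}\int\Big(\int_0^1F(x+\theta t,y)\,d\theta\Big)^{p/2}dx<\infty .$$

Taking a single $t=2\delta$ and letting $y\to\infty$ gives (3.1). Appendix B shows that (3.3) holds even without (3.1) when $q\le p<2$, and that it can fail without (3.1) when $p<q$.

**Remark 3.** In the discussion of their theorem, CSvS attribute the bias in the $y$ direction to the term $O(T^{-\rho/2})$. This requires some smoothness in $y$, such as the last hypothesis of our Theorem 1. In general that bias belongs to the final $o(1)$ of (3.3), as Example 3 shows.

## 4 Conclusion

Apart from Fubini's theorem and the form (2.3) of the estimator, the proof uses the wavelets only through (2.2). The non-negativity and normalisation that make the estimator shape preserving also make its analysis short. The mean is a local average of the target, and every covariance is controlled by the probability of one small interval. In particular, no computation with individual coefficients is needed, and the cdf direction plays no part in the variance.

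## References

Bertin, K. and Klutchnikoff, N. (2016). Pointwise adaptive estimation of the marginal density of a weakly dependent process. arXiv:1604.00039.

Bosq, D. (1998). *Nonparametric Statistics for Stochastic Processes*, 2nd edition. Springer, New York.

Cosma, A., Scaillet, O. and von Sachs, R. (2005). Multivariate wavelet-based shape preserving estimation for dependent observations. Discussion Paper 0516, Institut de statistique, Université catholique de Louvain. Journal version: *Bernoulli*, 13(2):301–329, 2007.

Dechevsky, L. and Penev, S. (1997). On shape preserving probabilistic wavelet approximators. *Stochastic Analysis and Applications*, 15(2):187–215.

Dechevsky, L. and Penev, S. (1998). On shape preserving wavelet estimators of cumulative distribution functions and densities. *Stochastic Analysis and Applications*, 16(3):423–462.

Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley, New York.

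Härdle, W., Kerkyacharian, G., Picard, D. and Tsybakov, A. B. (1998). *Wavelets, Approximation and Statistical Applications*. Springer, New York.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory of Probability and its Applications*, 7:349–382.

Kerkyacharian, G. and Picard, D. (1992). Density estimation in Besov spaces. *Statistics and Probability Letters*, 13:15–24.

Masry, E. (1994). Probability density estimation from dependent observations using wavelets orthonormal bases. *Statistics and Probability Letters*, 21:181–194.

Rio, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants*. Springer, Berlin.

Robinson, P. M. (1983). Nonparametric estimators for time series. *Journal of Time Series Analysis*, 4:185–207.

# APPENDICES

## A Proofs for Section 3

**Proof of Lemma 1.** By (2.3) and Fubini's theorem,

$$\mathbb E\hat F(x,y)=\iint K_{j_1}(x,u)K_{j_2}(y,w)F(u,w)\,du\,dw .$$

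Both kernels integrate to one, so we may subtract $F(x,y)$ under the integral. Bounding $K_{j_1}$ by (2.2),

$$|\mathbb E\hat F(x,y)-F(x,y)|\le b\int_{-h}^h\!\int K_{j_2}(y,w)\,|F(x+u,w)-F(x,y)|\,dw\,du .$$

Only $|w-y|\le\eta$ contributes, and there $\|F(\cdot+u,w)-F(\cdot,y)\|_p\le\omega(h)+\tau(\eta)$. Minkowski's integral inequality and $2hb=\kappa$ give the first claim.

Now let $p<\infty$ and $\omega(h_0)<\infty$. Fatou's lemma, as $y\to\infty$, gives $\|f(\cdot+u)-f\|_p\le\omega(h_0)$ for $|u|\le h_0$. Averaging over $u$ shows that $f_{h_0}-f\in L_p$. As $f_{h_0}$ is bounded and integrable, $f\in L_p$. Since $0\le F\le f$, dominated convergence shows that $y\mapsto F(\cdot,y)$ is continuous into $L_p$ and has limits at $\pm\infty$. It is therefore uniformly continuous, which means that $\tau(\eta)\to0$. □

**Proof of Lemma 2.** As $\alpha$ is non-increasing, Assumption 2 gives

$$N\alpha(2N)^{1-2/r}\le\sum_{s\ge N}\alpha(s)^{1-2/r}=O(N^{-1}).$$

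Hence $\alpha(s)^\gamma=O(s^{-(r-1)/(r-2)})$, and $D<\infty$.

Fix $(x,y)$ and put $m=P(|X_0-x|\le h)=2hf_h(x)$. By (2.4), $\operatorname{Var}W_0\le b^2m$ and $\mathbb E|W_0-\mathbb EW_0|\le2bm$. Assumption 1 then gives, for $s\ge1$,

$$|\operatorname{Cov}(W_0,W_s)|\le4Mb^2m^2 .$$

On the other hand $W_t=\int_0^b\mathbb I\{W_t>u\}\,du$, so

$$|\operatorname{Cov}(W_0,W_s)|\le\int_0^b\!\!\int_0^b\big|\operatorname{Cov}\big(\mathbb I\{W_0>u\},\mathbb I\{W_s>v\}\big)\big|\,du\,dv\le b^2\alpha(s).$$

Take the geometric mean of these two bounds with weights $1-\gamma$ and $\gamma$. Since $2(1-\gamma)=1+1/r$,

$$|\operatorname{Cov}(W_0,W_s)|\le b^2(4M)^{1-\gamma}\,m^{1+1/r}\,\alpha(s)^\gamma .$$

By stationarity,

$$T\operatorname{Var}\hat F(x,y)\le\operatorname{Var}W_0+2\sum_{s\ge1}|\operatorname{Cov}(W_0,W_s)|\le b^2m\,(1+Dm^{1/r}).$$

Finally, $b^2m=\kappa B2^{j_1}f_h(x)$ and $m\le\mu(h)$. □

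**Proof of Lemma 3.** Put $\sigma=p/2$. If $\sigma\ge1$, then $\|f_h\|_\sigma\le\|f\|_\sigma$ by Minkowski's inequality.

If $\sigma<1$, put $e=|f_h-f|$. As $f_h^\sigma\le f^\sigma+e^\sigma$, it suffices to show that $\int e^\sigma\to0$. Local averaging preserves integrals, so Jensen's inequality gives

$$\int e^\sigma=\int(e^\sigma)_{\delta/2}\le\int(e_{\delta/2})^\sigma .$$

We have $e_{\delta/2}\le\|f_h-f\|_1/\delta\to0$, by continuity of translation in $L_1$. For $h\le\delta/2$ we also have $e_{\delta/2}\le(f_h)_{\delta/2}+f_{\delta/2}\le4f_\delta$, because each of the two terms is at most $\delta^{-1}\int_{x-\delta}^{x+\delta}f$. By (3.1), dominated convergence applies. □

**Proof of Theorem 1.** As $q\le2$, at every $(x,y)$ we have

$$\big(\mathbb E|\hat F-F|^q\big)^{1/q}\le\big(\mathbb E|\hat F-F|^2\big)^{1/2}\le|\mathbb E\hat F-F|+(\operatorname{Var}\hat F)^{1/2}.$$

Take the $L_p$ norm in $x$ and the supremum in $y$. Lemmas 1 and 2 give

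$$R\le\kappa\,\omega(h)+\kappa\,\tau(\eta)+\Big[\kappa B\,\frac{2^{j_1}}T\,\{1+D\mu(h)^{1/r}\}\,\|f_h\|_{p/2}\Big]^{1/2}.$$

Now use $(u+v+w)^\rho\le3^{\rho-1}(u^\rho+v^\rho+w^\rho)$, together with $\mu(h)\to0$ and Lemma 3. This proves (3.2).

Let $p<\infty$ and $j_2\ge(p/2)\log_2T$, so that $\eta^{1/p}=O(T^{-1/2})$. If $\omega$ is infinite at every positive argument, the bound is trivial. Otherwise $\tau(\eta)\to0$ by Lemma 1. If $\tau(\eta)=O(\eta^{1/p})$, then $\tau(\eta)^\rho=O(T^{-\rho/2})$. □

## B The role of the hypotheses

Nothing in this appendix is used in the proof of Theorem 1.

**Proposition 1.** *Let $q\le p$ and $1\le p<2$, and let the hypotheses of Theorem 1 hold except for (3.1). Then (3.2) holds with an additional term $o(1)$. In particular, (3.3) holds when $j_2\ge(p/2)\log_2T$.*

*Proof.* Here $\rho=p$. Put $Z=\hat F-\mathbb E\hat F$ and $\lambda=\kappa B(2^{j_1}/T)\{1+D\mu(h)^{1/r}\}$. Since $q\le p$, Lemma 1 gives

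$$R\le\kappa\,\omega(h)+\kappa\,\tau(\eta)+\sup_y\Big(\int\mathbb E|Z|^p\,dx\Big)^{1/p}.$$

We have $\mathbb EZ^2\le\lambda f_h$ by Lemma 2, and $\mathbb E|Z|\le2\kappa f_h$ by (2.4). The inequalities of Jensen and Hölder give $\mathbb E|Z|^p\le\psi(f_h)$, where

$$\psi(z)=\min\{(\lambda z)^{p/2},\ (2\kappa)^{2-p}\lambda^{p-1}z\}.$$

The function $\psi$ is increasing and concave with $\psi(0)=0$, so $\psi(f_h)\le\psi(f)+\psi(|f_h-f|)$. Therefore

$$\int\mathbb E|Z|^p\,dx\le\big(\lambda\|f\|_{p/2}\big)^{p/2}+(2\kappa)^{2-p}\lambda^{p-1}\|f_h-f\|_1 .$$

Use $\lambda^{p-1}\le1+\lambda^{p/2}$ and $\|f_h-f\|_1\to0$, and conclude as in the proof of Theorem 1. □

In the following examples the observations are i.i.d., so Assumptions 1 and 2 hold. We take $X_t$ independent of $Y_t\in[0,1]$, $\varphi=\mathbb I_{[0,1)}$, $p<\infty$ and $j_1,j_2\ge0$. The dual function vanishes outside $[0,1)$, so at $y=2$ the integral in (2.3) equals one.

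**Example 1 (unbounded dual function).** Let $\tilde\varphi(u)=\frac12u^{-1/2}$ on $(0,1)$, and let $X_t,Y_t$ be uniform on $[0,1]$. Then $\mathbb E\hat F(x,2)^2=\infty$ for $0\le x<1$. Thus $R=\infty$ for $q=2$, while the right side of (3.3) is finite.

**Example 2 (no tail condition, $p<q$).** Let $\tilde\varphi=\varphi$ and let $Y_t$ be uniform. Put $m_k=c/(k\log^2k)$ for $k\ge2$, with $c$ chosen so that $\sum m_k=1$. Let $f$ be the indicator of $\bigcup_k[k,k+m_k]$. Then $f\in L_\sigma$ for all $\sigma>0$, so the right side of (3.3) is finite.

For large $k$ and $2^{-j_1-1}<x-k<2^{-j_1}$ we have $F(x,2)=0$, whereas $\hat F(x,2)\ge2^{j_1}/T$ with probability at least $m_k$. Hence $R^p$ is at least a positive multiple of a tail of the series $\sum m_k^{p/q}$, which diverges.

**Example 3 (bias in the $y$ direction).** Let $\tilde\varphi=\varphi$, let $X_t$ be uniform on $[0,1]$, and let $Y_t$ have cdf $H(y)=1/(1-\log y)$ on $(0,1]$. For $0\le x<1$ we have $F(x,0)=0$ and

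$$\mathbb E\hat F(x,0)=2^{j_2}\int_0^{2^{-j_2}}H\ \ge\ \tfrac12H(2^{-j_2-1}).$$

Take $q\ge1$, $j_2=\lceil(p/2)\log_2T\rceil$ and $j_1=\lceil\frac12\log_2T\rceil$. Then $R$ is at least a constant multiple of $1/\log T$. Since $\omega^{(2)}(h)\le2\omega(h)\le2(2h)^{1/p}$, every term of (3.3) other than the final $o(1)$ decays like a power of $T$.
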